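\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Tight iteration bounds for opportunistic adaptive direct search\\ on convex problems with relaxable constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
This work determines how far the search step can reduce the number of iterations of ADS-PB, the adaptive direct search algorithm with a progressive barrier, in its opportunistic setting. The problems considered are convex and Lipschitz continuous, with $n\ge 8$ variables, a bounded feasible set, a strictly feasible starting point and an initial optimality gap of at most one. In the worst case, every instance of ADS-PB needs, with constant probability, $\Omega(\sqrt n\log(1/\eps))$ iterations to reduce the gap to $\eps$. This holds even when each search step performs arbitrarily many adaptively chosen evaluations. A randomized search step attains this order without any sufficient decrease condition, with a number of evaluations polynomial in the problem size, the Lipschitz constant and $1/\eps$. When a solution lies on the boundary of the feasible set, three iterations of ADS-PB with an exhaustive search suffice, whereas the lower bound persists for the extreme barrier.

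\paragraph{Keywords}
Derivative-free optimization; Adaptive direct search; Progressive barrier; Worst-case complexity; Lower bounds.

\paragraph{AMS subject classifications}
90C56, 90C25, 90C60.

\section{Introduction}

Direct search methods owe much of their practical efficiency to the search step, in which models and heuristics propose trial points before the local poll takes place. Their theory usually treats this step as arbitrary, and therefore says little about what a good one can achieve. This question is studied here for blackbox problems
\begin{equation}\label{eq:problem}
 \min_{x\in\Omega} f(x),\qquad \Omega=\{x\in\R^n:\ c_j(x)\le 0 \text{ for } j=1,\dots,m\}.
\end{equation}
The constraints are \emph{quantifiable} and \emph{relaxable}: an evaluation at any $x\in\R^n$, feasible or not, returns the exact values of $f(x)$ and of every $c_j(x)$.

\subsection{Motivation}

Audet, Denorme, Diouane, Le~Digabel and Tribes~\cite{adspb} obtain ADS-PB by combining Adaptive Direct Search (ADS)~\cite{ads} with the Progressive Barrier (PB)~\cite{pb}. Its search points are neither projected onto a mesh nor required to give a sufficient decrease. The analysis in~\cite{adspb} is asymptotic, and leaves for future work both complexity guarantees and the theoretical impact of search strategies that exploit this freedom. In the opportunistic setting, a single restriction on the search remains: it stops as soon as it finds a point that dominates an incumbent. The best possible iteration count is thus governed by a basic question. How many times must an optimizer improve its best point, if all its other evaluations are free?

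The closest earlier work is the pure adaptive search of Patel, Smith and Zabinsky~\cite{pas}. This idealized method draws each iterate uniformly among the improving points, and needs $O(n\log(1/\eps))$ improvements on convex programs. The order $n\log(1/\eps)$ is also that of the center of gravity method, and it is optimal at high accuracy when subgradient queries are counted~\cite{ny}. Bounds proportional to $\sqrt n$ are known for the Newton steps of interior point methods~\cite{renegar} and for the phases of simulated annealing~\cite{kv}, but these do not count the improving points among the evaluations of a blackbox.

Other complexity results concern different models. Those of~\cite{dv,vicente} for direct search assume smoothness and sufficient decrease. The nearly quadratic lower bounds on the number of function values~\cite{kerger,zzql} do not bound iterations, since one search step may contain any number of evaluations. Lower bounds for parallel optimization~\cite{bjlls,nem} require the queries of a round to be simultaneous and limited in number.

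\subsection{Contributions}

This work shows that the optimal worst-case number of iterations of opportunistic ADS-PB is of order $\sqrt n\log(1/\eps)$ on the convex problems described in Assumption~\ref{asm}.

The lower bound, Theorem~\ref{th:lower}, holds for $n\ge8$ and for every randomized choice of search points and poll directions. It uses piecewise linear objectives with a Lipschitz constant of order $n^{3/2}$. It extends to complete polling and to batches of evaluations, with a loss that is logarithmic in the batch size. Revealing the random pieces of a function one after the other is a classical idea~\cite{nem,ny}. The additional requirement here is that the unknown pieces cannot be detected at any non-improving point, however many are evaluated.

The upper bound, Theorem~\ref{th:upper}, comes from a randomized search step that leaves the rules of ADS-PB unchanged and uses polynomially many evaluations. Its dependence on $n$ improves on that of pure adaptive search by a factor $\sqrt n$. It relies on the observation that convexity allows one to test whether a point is close to improving without evaluating any improving point.

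Finally, Theorem~\ref{th:boundary} separates ADS-PB from ADS. On problems with a solution on the boundary of $\Omega$, the former can finish in three iterations with an exhaustive search, while the latter remains subject to the lower bound.

\subsection{Outline}

Section~\ref{sec:setting} specifies the algorithms and the problems. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} constructs the search step that attains it. The two barriers are compared in Section~\ref{sec:barriers}, and Section~\ref{sec:discussion} discusses the scope of the results.

\section{The opportunistic progressive barrier framework}\label{sec:setting}

\subsection{Dominating points and instances}

Let $h=\sum_j\max\{0,c_j\}^2$ be the constraint violation function. Iteration $k\ge 0$ of ADS-PB starts with a best known feasible point $x^k_{\rm F}$, a frame size $\Delta^k$, an exclusion size $\delta^k\le\Delta^k$ and a barrier threshold $h^k_{\max}$. Once an infeasible point has been visited, there is also an infeasible incumbent $x^k_{\rm I}$, with $h(x^k_{\rm I})\le h^k_{\max}$. The iteration performs a search step, possibly followed by a poll step. Only the following rules of~\cite{adspb} are needed.

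\begin{enumerate}
\item[(R1)] A feasible search point is \emph{dominating} if and only if its value is less than $f(x^k_{\rm F})$. A feasible poll point that is better than all the feasible points visited before it is also dominating.
\item[(R2)] The first infeasible point visited is dominating. In later iterations, an infeasible search point $y$ can be dominating only if $h(y)\le h(x^k_{\rm I})$.
\item[(R3)] If a dominating search point is at distance at least $\delta^k$ from $x^0$ and from all earlier successful points, then the poll is skipped, the iteration is declared dominating, and $\Delta^k$ is multiplied by a fixed constant.
\item[(R4)] The threshold never increases. After a dominating iteration, it equals the violation of the new infeasible incumbent, if there is one~\cite[Equation~(6)]{adspb}.
\end{enumerate}

\begin{definition}
An \emph{instance with batch size $Q$} is a rule, possibly randomized, for choosing $\Delta^0$, $\delta^0$, the poll directions and finitely many search points per iteration. Points are evaluated in batches of at most $Q$, and each batch may depend on all the values observed before it. The search and the poll each stop after their first batch that contains a dominating point. The instance is \emph{opportunistic} if $Q=1$.
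\end{definition}

A search point may therefore depend on values obtained earlier in the same search step, as in the Nelder--Mead search~\cite{nm}. A complete poll along $2n$ directions around two centers is covered by $Q=4n$. Instances of ADS are defined in the same way, except that the extreme barrier provides no objective value at infeasible points. No termination test is applied.

\subsection{A class of convex problems}

Let $c=\max_j c_j$, let $x^\star$ be a solution of~\eqref{eq:problem}, and let $f^\star=f(x^\star)$. Norms are Euclidean unless stated otherwise.

\begin{assumption}\label{asm}
The functions $f,c_1,\dots,c_m$ are convex and $L$-Lipschitz on $\R^n$, with $L\ge1$. The set $\Omega$ is contained in the closed unit ball. The starting point is $x^0=0$, and it satisfies $c(0)\le-1$ and $f(0)-f^\star\le1$.
\end{assumption}

Every Lipschitz convex problem with a bounded feasible set and a strictly feasible starting point takes this form after a translation and a scaling. Throughout the paper, $\eps\in(0,\frac12]$, and the quantity of interest is the number of iterations
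\[
 k_\eps=\inf\{k\ge 0:\ f(x^k_{\rm F})\le f^\star+\eps\}.
\]
An instance may depend on $n$, $m$, $L$ and $\eps$. It learns everything else through evaluations.

The convexity of $c$ on the segment $[0,y]$ and the inequality $c(0)\le -1$ give
\begin{equation}\label{eq:pull}
 \kappa\ge0 \ \text{ and }\ c(y)\le\kappa\qquad\Longrightarrow\qquad \frac{y}{1+\kappa}\in\Omega .
\end{equation}
In particular, $c(y)\ge1$ whenever $\|y\|\ge2$. The closed ball of radius $2$ centered at the origin is denoted by $\B$.

\subsection{A motivational example}

Consider the minimization of $x_1+\dots+x_n$ over $x\ge0$, with incumbent value $u>0$. The improving points form a simplex whose centroid has value $\frac{n}{n+1}u$. Moving to this centroid at each iteration takes at least $n\ln(1/\eps)$ iterations to multiply the gap by $\eps$.

Such a small improvement is nevertheless very informative. The tangent plane at the centroid shows that values below $u/2$ can occur only on a fraction $2^{-n}$ of the simplex. The next two sections show that the balance between progress and information is reached when an iteration gains a fraction of order $1/\sqrt n$ of the gap.

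\section{A lower bound for all search strategies}\label{sec:lower}

The hard functions have nested simplices as sublevel sets. At prescribed levels, one facet is chosen at random and starts moving faster. This change is invisible from the higher levels.

\subsection{A random family of piecewise linear functions}

Fix an integer $N\ge8$, and set $\alpha=\sqrt{2/N}\le\frac12$ and $q=1-\alpha$. Let $T\ge0$ be the largest integer such that $q^{2T}>\eps$, and define
\[
 s_0=0,\qquad s_t=s_{t-1}+\alpha q^{2t-1}\quad(1\le t\le T),\qquad s^\star=s_T+q^{2T}.
\]
Draw $i_1,\dots,i_T$ independently and uniformly in $\{1,\dots,N\}$. For $1\le i\le N$ and $s\in\R$, let
\[
 a_i(s)=\frac sN+\sum_{t:\ i_t=i}\alpha q^{-t}\max\{0,\,s-s_{t-1}\}.
\]
Each $a_i$ is a convex piecewise linear bijection of $\R$ with slopes at least $1/N$. The \emph{depth} of a point $\lambda\in\R^N$ is
\[
 d(\lambda)=\min_{1\le i\le N}a_i^{-1}(\lambda_i).
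\]
The function $-d$ is convex, piecewise linear and $N$-Lipschitz for the $\ell_\infty$ norm. Moreover,
\begin{equation}\label{eq:level}
 d(\lambda)>s\quad\Longleftrightarrow\quad \lambda_i>a_i(s)\ \text{ for all } i,
\end{equation}
and the same equivalence holds with weak inequalities. Since $a_i(0)=0$, points of positive depth have positive coordinates. The first lemma describes $d$ on the half-space $H=\{\lambda\in\R^N:\sum_i\lambda_i\le1\}$.

\begin{lemma}\label{lem:depth}
The depth has the following properties.
\begin{enumerate}
\item[(i)] Its maximum over $H$ is $s^\star\le1$. It is attained at a nonnegative point whose coordinates sum to one.
\item[(ii)] For $\lambda\in\R^N$ and $0\le t\le T$, the indices $i_1,\dots,i_t$ determine whether $d(\lambda)\le s_t$. If this inequality holds, they also determine $d(\lambda)$.
\item[(iii)] Let $\lambda\in H$ and $1\le t\le T$. Conditionally on any values of $i_1,\dots,i_{t-1}$ for which $d(\lambda)>s_{t-1}$, the probability that $d(\lambda)>s_t$ is at most $\frac12$.
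\end{enumerate}
\end{lemma}

\begin{proof}
Let $A=\sum_ia_i$. Since $\alpha q^{-r}=q^{-r}-q^{-(r-1)}$, the slope of $A$ is $q^{-t}$ on $[s_{t-1},s_t]$, and is $q^{-T}$ beyond $s_T$. Hence $A(s_t)-A(s_{t-1})=\alpha q^{t-1}$, which gives
\[
 A(s_t)=1-q^t\qquad\text{and}\qquad A(s^\star)=1 .
\]
By the weak form of~\eqref{eq:level}, $H$ contains a point of depth at least $s$ if and only if $A(s)\le1$. The maximum is therefore $s^\star$, and it is attained at $(a_i(s^\star))_{i}$. Since $A(s)\ge s$, one has $s^\star\le1$. This proves~(i).

The terms of $a_i$ with an index greater than $t$ vanish on $(-\infty,s_t]$, so the restriction of $a_i$ to this interval depends only on $i_1,\dots,i_t$. Now $d(\lambda)\le s_t$ if and only if $\lambda_i\le a_i(s_t)$ for some $i$. In that case, $d(\lambda)$ is the least value of $a_i^{-1}(\lambda_i)$ over these coordinates. This proves~(ii).

Under the conditioning in~(iii), the $N$ numbers $\lambda_i-a_i(s_{t-1})$ are fixed and positive, and their sum is at most $q^{t-1}$. At least half of them are therefore at most $2q^{t-1}/N=\alpha^2q^{t-1}$. With probability at least $\frac12$, the index $i_t$ selects one of these. Since
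\[
 a_{i_t}(s_t)-a_{i_t}(s_{t-1})\ \ge\ \alpha q^{-t}(s_t-s_{t-1})\ =\ \alpha^2q^{t-1},
\]
it then follows that $\lambda_{i_t}\le a_{i_t}(s_t)$, and so $d(\lambda)\le s_t$.
\end{proof}

\subsection{Counting the improvements}

Consider any procedure that evaluates $d$ on successive batches of at most $Q$ points of $H$. Each batch is chosen from the earlier values and from a random seed that is independent of the indices. A batch is called a \emph{record} if it contains a point whose depth is positive and exceeds all the depths in the earlier batches. Set $B=\lceil\log_2(2Q)\rceil$, so that $B=1$ when $Q=1$.

\begin{lemma}\label{lem:records}
For every integer $r\ge0$, the probability that the procedure reaches a depth of at least $s^\star-\eps$ using at most $r$ records is at most
$\frac23\,2^r\,\eps^{\sqrt N/(14B)}$.
\end{lemma}

\begin{proof}
Fix the seed, and let $T'=\lfloor T/B\rfloor$. For $1\le j\le T'$, let $Y_j$ be the first batch that contains a point of depth greater than $s_{(j-1)B}$. Set $Z_j=0$ if $Y_j$ exists and contains a point of depth greater than $s_{jB}$, and set $Z_j=1$ otherwise.

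All the depths observed before $Y_j$ are at most $s_{(j-1)B}$. By Lemma~\ref{lem:depth}(ii) and induction on the batches, the indices $i_1,\dots,i_{(j-1)B}$ determine whether $Y_j$ exists and which points it contains. They also determine $Z_1,\dots,Z_{j-1}$. Conditionally on these indices, $B$ applications of Lemma~\ref{lem:depth}(iii) show that each point of $Y_j$ has depth greater than $s_{jB}$ with probability at most $2^{-B}$. Thus $Z_j=0$ with conditional probability at most $Q2^{-B}\le\frac12$, and
\[
 \mathbb E\big[2^{-(Z_1+\dots+Z_{T'})}\big]\le\left(\tfrac34\right)^{T'} .
\]

Suppose that a depth of at least $s^\star-\eps$ is reached. Since $s^\star-\eps>s_T$, all the batches $Y_j$ exist. If $Z_j=1$, then $Y_j$ is a record whose largest depth lies in $(s_{(j-1)B},s_{jB}]$. These records are distinct, and they precede the first batch that reaches $s^\star-\eps$, which is one more record. At least $1+\sum_jZ_j$ records are therefore used. By Markov's inequality, the probability in the statement is at most
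\[
 2^{r-1}\left(\tfrac34\right)^{T'}=\tfrac23\,2^r\left(\tfrac34\right)^{T'+1}.
\]

It remains to bound $T'$. As $\alpha\le\frac12$, one has $\ln(1/q)\le(2\ln2)\alpha\le2/\sqrt N$. Together with $q^{2(T+1)}\le\eps$, this gives
\[
 T'+1\ \ge\ \frac{T+1}{B}\ \ge\ \frac{\sqrt N}{4B}\ln\frac1\eps .
\]
The result follows from $\frac14\ln\frac43\ge\frac1{14}$.
\end{proof}

Lemma~\ref{lem:records} places no limit on the number of evaluations. To apply it to ADS-PB, the whole space $\R^n$ is mapped into $H$, so that infeasible evaluations bring no additional information.

\begin{theorem}\label{th:lower}
Let $n\ge8$ and $L\ge2n^{3/2}$. For every instance of ADS-PB with batch size $Q$, there is a problem satisfying Assumption~\ref{asm}, with a piecewise linear objective and two constraints, on which
\begin{equation}\label{eq:lower}
 k_\eps\ >\ \frac{\sqrt n\,\log_2(1/\eps)}{28\,\lceil\log_2(2Q)\rceil}
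\end{equation}
with probability at least $\frac13$.
\end{theorem}

\begin{proof}
Take $N=n+1$ and
\begin{equation}\label{eq:hard}
 f(x)=-d\Big(x_1,\dots,x_n,\,1-\sum_{i=1}^nx_i\Big),\qquad c_1(x)=\sum_{i=1}^nx_i-1,\qquad c_2(x)=\|x\|-1 .
\end{equation}
These functions are convex and $(n+1)\sqrt n$-Lipschitz, with $f(0)=0$ and $c(0)=-1$. Every point with $f(x)<0$ lies in the simplex $\{x\ge0:\sum_ix_i\le1\}$, which is contained in $\Omega$. Lemma~\ref{lem:depth}(i) gives $f^\star=-s^\star\ge-1$, so Assumption~\ref{asm} holds.

The constraints do not depend on the indices, and the argument of $d$ always belongs to $H$. The instance is therefore a procedure of the type considered in Lemma~\ref{lem:records}. By~(R1), a record contains a dominating point, and so it ends the search or the poll in which it occurs. The first $k$ iterations thus contain at most $2k$ records.

Let $k$ be the integer part of the right-hand side of~\eqref{eq:lower}. Over the seed and the indices,
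\[
 \Pr(k_\eps\le k)\ \le\ \tfrac23\,4^k\eps^{\sqrt n/(14B)}\ \le\ \tfrac23 .
\]
By averaging, the same bound holds for at least one fixed choice of the indices.
\end{proof}

Some limit on the evaluations that follow a dominating point is necessary. Without one, a single search step could evaluate an arbitrarily fine grid.

\section{A search step that attains the lower bound}\label{sec:upper}

The proposed search step gathers information at points that are not dominating, and then evaluates a single candidate. Assumption~\ref{asm} holds throughout this section.

\subsection{Lowering the barrier threshold}

Infeasible points can also interrupt the search. The first iterations confine those that can do so to the thin shell
\[
 \Sigma_\kappa=\{y\in\R^n:\ 0<c(y)\le\kappa\}.
\]

\begin{lemma}\label{lem:start}
Let $\kappa\in(0,1]$. There are a choice of $(\Delta^0,\delta^0)$ and a deterministic opportunistic search for the first $k_0\le2$ iterations such that, in every later iteration, each infeasible dominating search point belongs to $\Sigma_\kappa$. Each of these $k_0$ iterations uses at most $1+L\ln(L\sqrt m/\kappa)$ evaluations.
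\end{lemma}

\begin{proof}
Let $\beta=\kappa/\sqrt m$. For a unit vector $e$, the \emph{walk along $e$} evaluates $r_1e,r_2e,\dots$ until it meets an infeasible point, where
\[
 r_0=0,\qquad r_{j+1}=r_j+\frac{\beta-c(r_je)}{L}.
\]
Lipschitz continuity gives $c(r_{j+1}e)\le\beta$, and $r_j\ge r_1\ge1/L$ for $j\ge1$. Let $\bar r\le1$ be the largest $r$ such that $re\in\Omega$. By convexity, $c(re)\le-(1-r/\bar r)\le r-\bar r$ on $[0,\bar r]$. As long as $r_j\le\bar r$, it follows that
\[
 \bar r-r_{j+1}\ \le\ \left(1-\tfrac1L\right)(\bar r-r_j)-\tfrac\beta L\ \le\ \exp\left(-\tfrac{j+1}{L}\right)-\tfrac\beta L .
\]
The walk therefore ends within $1+L\ln(L/\beta)$ evaluations, at a point where $0<h\le m\beta^2=\kappa^2$.

Iteration $0$ starts the walk along the first coordinate vector $e_1$. Two cases can occur.
\begin{itemize}
\item The first point is infeasible, or its value is at least $f(0)$. In the latter situation, convexity gives $f\ge f(0)$ on the rest of the walk. The walk is completed, and $k_0=1$.
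\item The first point is feasible and its value is less than $f(0)$. It ends the search. By convexity, $f\ge f(0)$ on the opposite ray, so iteration $1$ completes the walk along $-e_1$, and $k_0=2$.
\end{itemize}
In both cases, each dominating point is at distance at least $1/L$ from $x^0$ and from the earlier successful point, if any. Choose $\Delta^0$ small enough that $\Delta^0\le1/L$ and $\Delta^1\le1/L$. By~(R3), no poll is performed in these iterations, so exactly one infeasible point has been visited. By~(R4), $h^k_{\max}\le\kappa^2$ for all $k\ge k_0$. The conclusion follows from~(R2), since $c^2\le h$ at infeasible points.
\end{proof}

\subsection{Exploring without improving}

A line through a point outside a convex set meets that set on at most one side of the point. This gives a membership test that evaluates no point deep inside the set.

\begin{lemma}[Two-sided probe]\label{lem:probe}
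Let $\varphi\ge c$ be a convex $L$-Lipschitz function whose value at a point is given by one evaluation there. Let $\eta\in(0,\frac12]$, $\sigma=\eta/(2L)$ and $y\in\B$. One can decide whether $\varphi(y)\le\eta$ by evaluating only points at which $\varphi>\eta/2$. These points have the form $y+j\sigma e_1$ with $j\in\mathbb Z$ and $|j|\le\lceil4/\sigma\rceil$, and they include $y$ if $\varphi(y)>\eta$.
\end{lemma}

\begin{proof}
The two extreme points of this form have norm at least $2$, so they satisfy $\varphi\ge c\ge1$. From each of them, move toward $y$ by steps of length $\sigma$, and stop after evaluating either $y$ or a point where $\varphi\le\eta$. Each step starts from a value greater than $\eta$, and hence leads to a value greater than $\eta/2$. If both sequences stop at a value of at most $\eta$, then $\varphi(y)\le\eta$ by convexity. Otherwise, one of them has evaluated $y$ and found that $\varphi(y)>\eta$.
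\end{proof}

The rest of this section uses the parameters
\[
 p=48n,\qquad \theta=\frac1{48\sqrt n},\qquad \gamma=\frac{\theta\eps}{15},\qquad
 \nu=\frac{\gamma}{L\sqrt n},\qquad \eta=\frac{\nu\eps}{4\sqrt n},
\]
which satisfy $\eta\le L\eta\le\gamma$. For an incumbent value $u\ge f^\star$, define
\[
 \varphi_u=\max\{f-u,\,c\},\qquad K(u)=\{y\in\R^n:\ \varphi_u(y)\le\eta\}.
\]
The set $K(u)$ is a convex body contained in $\B$, and the probe decides membership in it. A point with $\varphi_u>0$ is never a feasible dominating point.

The search also needs an approximate tangent plane at a visited point $x\in\Omega$. Finite differences around $x$ could produce dominating points, so they are taken around a nearby point outside $K(u)$. The use of a random base point for the finite differences of a convex function follows Lee, Sidford and Vempala~\cite{lsv}.

Let $\rho=\min\{\eta/(2L),\,\nu\gamma/(16nL)\}$. A \emph{trial at $x$} draws $z$ uniformly in $x+[-\nu,\nu]^n\subset\B$ and probes $\varphi_u$ at $z$. It fails if $\varphi_u(z)\le\eta$. Otherwise, it computes
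\[
 D_i^+=\frac{f(z+\rho e_i)-f(z)}{\rho},\qquad D_i^-=\frac{f(z)-f(z-\rho e_i)}{\rho},\qquad 1\le i\le n .
\]
It succeeds if $\sum_i(D_i^+-D_i^-)\le\gamma$, and then returns the affine function
\[
 \ell(y)=f(z)+\langle D^+,y-z\rangle-4\gamma .
\]

\begin{lemma}\label{lem:cut}
A trial at $x\in\Omega$ evaluates only points at which $\varphi_u>\eta/2$. If it succeeds, then
\begin{equation}\label{eq:cut}
 \ell\le f\ \text{ on }\B,\qquad\text{and}\qquad \ell(y)\ge f(x)-13\gamma\ \text{ whenever }\|y-x\|\le3\eta .
\end{equation}
If $f(x)\ge u>f^\star+\eps$, it succeeds with probability at least $\frac1{16}$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:probe} and from $L\rho\le\eta/2$.

Let $\xi$ be a subgradient of $f$ at $z$. Convexity gives $D_i^-\le\xi_i\le D_i^+$, so $\|D^+-\xi\|\le\gamma$ when the trial succeeds. Since $\|y-z\|\le4$ for $y\in\B$,
\[
 f(z)+\langle\xi,y-z\rangle-8\gamma\ \le\ \ell(y)\ \le\ f(z)+\langle\xi,y-z\rangle\ \le\ f(y).
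\]
Furthermore, $L\|z-x\|\le\gamma$, so $f(z)\ge f(x)-\gamma$. If $\|y-x\|\le3\eta$, then $y\in\B$ and $|\langle\xi,y-z\rangle|\le3L\eta+\gamma\le4\gamma$. This proves~\eqref{eq:cut}.

For the last claim, let $\xi^0$ be a subgradient of $f$ at $x$. Then
$\eps<\langle\xi^0,x-x^\star\rangle\le2\sqrt n\,\|\xi^0\|_\infty$.
With probability $\frac14$, a fixed coordinate of $\xi^0$ of largest magnitude contributes at least $\nu\|\xi^0\|_\infty/2>\eta$ to $\langle\xi^0,z-x\rangle$. Independently, the other coordinates contribute a nonnegative amount with probability at least $\frac12$. Hence $f(z)>f(x)+\eta\ge u+\eta$ with probability at least $\frac18$.

Finally, regard $D_i^\pm$ as functions of $z$. They satisfy $D_i^-(z)=D_i^+(z-\rho e_i)$ and $|D_i^+|\le L$. The integral of $D_i^+-D_i^-$ with respect to $z_i$ over any interval is thus the difference of two integrals of $D_i^+$ over intervals of length $\rho$, and is at most $2L\rho$. The nonnegative variable $\sum_i(D_i^+-D_i^-)$ therefore has mean at most $nL\rho/\nu\le\gamma/16$, and exceeds $\gamma$ with probability at most $\frac1{16}$. The trial succeeds with probability at least $\frac18-\frac1{16}$.
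\end{proof}

\subsection{The choice of the candidate}

The affine functions returned by the trials are accumulated in a model $g$. The candidate is taken near a barycenter of $K(u)$ that strongly favors the points where this model still allows a large decrease.

\begin{definition}
A pair $(u,g)$ is \emph{admissible} if $f^\star\le u\le f(0)$, and if $g$ is a maximum of finitely many affine functions that satisfies $f(0)-1\le g\le\max\{f,f^\star\}$ on $\B$. Its \emph{weight}, \emph{potential} and \emph{center} are
\[
 w=u+2\eta-g,\qquad \Phi(u,g)=\int_{K(u)}w(y)^p\,dy,\qquad b=\frac1{\Phi(u,g)}\int_{K(u)}y\,w(y)^p\,dy .
\]
\end{definition}

The weight is concave and satisfies $\eta\le w\le2$ on $K(u)$. The next lemma shows that the potential cannot become too small before the accuracy $\eps$ is reached. Let $K_0=K(f(0))$.

\begin{lemma}\label{lem:range}
If $(u,g)$ is admissible and $u>f^\star+\eps$, then
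\[
 (\eps/4)^{n+p}\,2^p\vol K_0\ \le\ \Phi(u,g)\ \le\ 2^p\vol K_0 .
\]
\end{lemma}

\begin{proof}
The upper bound follows from $K(u)\subseteq K_0$ and $w\le2$. On $K_0$, one has $f\le f^\star+2$ and $c\le\eta$. By convexity, $f\le f^\star+\eps/2$ and $c\le\eta$ on the set $x^\star+\frac\eps4(K_0-x^\star)$. This set is therefore contained in $K(u)$, and $w\ge\eps/2$ on it. Its volume is $(\eps/4)^n\vol K_0$.
\end{proof}

The main estimate follows. A good candidate reduces the potential by lowering $u$, and a poor candidate reduces it just as much by raising $g$.

\begin{lemma}\label{lem:step}
Let $(u,g)$ be admissible, with $u>f^\star+\eps$ and center $b$. Let $x\in\Omega$ satisfy $\|x-b\|\le3\eta$, and let $\ell$ be an affine function satisfying~\eqref{eq:cut}. If $f^\star\le u'\le\min\{u,f(x)\}$ and $g'=\max\{g,\ell\}$, then $(u',g')$ is admissible and
\[
 \Phi(u',g')\le e^{-\sqrt n}\,\Phi(u,g).
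\]
\end{lemma}

\begin{proof}
Admissibility follows from $\ell\le f$ on $\B$. Write $K=K(u)$ and $\Phi=\Phi(u,g)$, and let $w'$ be the new weight. Let $M=\max_Kw$, so that $M\ge w(x^\star)\ge\eps$. Note that $K(u')\subseteq K$. Two cases are distinguished.

First, suppose that $u-f(x)\ge\theta M$. Then $0<w'\le w-\theta M\le(1-\theta)w$ on $K(u')$, and
\[
 \Phi(u',g')\le e^{-\theta p}\,\Phi=e^{-\sqrt n}\,\Phi .
\]

Second, suppose that $u-f(x)<\theta M$. The affine function $\psi=u+2\eta-\ell$ is positive on $K$, since $\ell\le f\le u+\eta$ there. Moreover, $w'\le\min\{w,\psi\}$. Let $\mu$ be the probability measure on $K$ with density $w^p/\Phi$. Splitting the integral according to whether $\psi\ge M/8$ gives
\begin{equation}\label{eq:split}
 \Phi(u',g')\ \le\ \mu(\psi\ge M/8)\,\Phi+(M/8)^p\vol K .
\end{equation}
By concavity, $w\ge M/2$ on the image of $K$ under the homothety of ratio $\frac12$ centered at a maximizer of $w$. Hence $\Phi\ge2^{-n}(M/2)^p\vol K$, and the last term of~\eqref{eq:split} is at most $2^n4^{-p}\,\Phi=2^{-95n}\,\Phi$.

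Since $\psi$ is affine and $b$ is the mean of $\mu$, the second part of~\eqref{eq:cut} gives
\[
 \int\psi\,d\mu\ =\ \psi(b)\ \le\ u-f(x)+15\gamma\ \le\ \theta M+\theta\eps\ \le\ 2\theta M .
\]
Let $S(s)=\mu(\psi\ge s)$, so that $S(0)=1$. By Pr\'ekopa's theorem~\cite{prekopa}, the marginals of a log-concave function are log-concave. Applied to the function equal to $w(y)^p$ on the convex set $\{(y,s):y\in K,\ 0\le s\le\psi(y)\}$ and to zero elsewhere, it shows that $S$ is log-concave on $[0,\infty)$. Suppose that $S(M/8)=e^{-a}$ for some $a\ge0$. Then $S(tM/8)\ge e^{-at}$ for $t\in[0,1]$, and
\[
 2\theta M\ \ge\ \int_0^{M/8}S(s)\,ds\ \ge\ \frac M8\int_0^1e^{-at}\,dt\ \ge\ \frac{M}{8(1+a)},
\]
where the last inequality follows from $e^a\ge1+a$. Therefore $1+a\ge1/(16\theta)=3\sqrt n$, that is, $S(M/8)\le e^{1-3\sqrt n}$. This bound also holds if $S(M/8)=0$. Substituting in~\eqref{eq:split} gives
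\[
 \Phi(u',g')\ \le\ \big(e^{1-3\sqrt n}+2^{-95n}\big)\Phi\ \le\ e^{-\sqrt n}\,\Phi . \qedhere
\]
\end{proof}

\subsection{Complexity analysis}

As in the cutting plane method of Bertsimas and Vempala~\cite{bv}, the center is approximated by a randomized computation. The following result of Dyer, Frieze and Kannan is used.

\begin{theorem}[\cite{dfk}]\label{th:dfk}
Let a convex body be given by a membership oracle, together with a ball that it contains and a ball that contains it, both with rational data. Let $\zeta,\chi\in(0,1)$. There is a randomized algorithm that estimates its volume with relative error at most $\zeta$, with probability at least $1-\chi$. Its running time is polynomial in the dimension, the encoding length of the balls, $1/\zeta$ and $\log(1/\chi)$.
\end{theorem}

In particular, the queries of this algorithm are rational vectors of polynomial encoding length. For an admissible pair with $u=f(x^k_{\rm F})$, consider the convex bodies
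\begin{align*}
 W_0&=\{(y,v)\in\R^n\times\R^p:\ y\in K(u),\ v\in[0,w(y)]^p\},\\
 W_i&=\{(y,v,r)\in W_0\times\R:\ 0\le r\le3+y_i\},\qquad 1\le i\le n .
\end{align*}
They lie in balls of radius $O(\sqrt n)$ around the origin. They contain the balls of radius $\eta/(2L)$ centered at $(x^k_{\rm F},\frac\eta2\mathbf 1)$ and at $(x^k_{\rm F},\frac\eta2\mathbf 1,\frac12)$, respectively. Since $w$ is known, a membership query costs at most one probe. Moreover,
\[
 \vol W_i\,/\vol W_0=3+b_i\in[1,5].
\]
Estimates of these volumes with relative error $\zeta=\eta/(15L\sqrt n)$ therefore give each $b_i$ to within $15\zeta$, and yield a point $\tilde b$ such that $\|\tilde b-b\|\le\eta/L$. Before each estimate, the body is translated by $-\omega$ in the variable $y$, where $\omega$ is drawn uniformly in $[0,1]^n$. This preserves its volume, and serves to keep the evaluations out of the shell $\Sigma_\kappa$.

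The resulting strategy is summarized in Algorithm~1. The poll and update steps of ADS-PB are left unchanged.

\bigskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Algorithm 1.} A search strategy for opportunistic ADS-PB.

\smallskip
\textbf{Step 0. Initialization:} Perform the $k_0$ iterations of Lemma~\ref{lem:start}. Let $g$ be the constant function $f(0)-1$, and let $E=\lfloor49\sqrt n\ln(4/\eps)\rfloor+2$.

\smallskip
At each iteration $k\ge k_0$, the search performs Steps 1 to 3 with $u=f(x^k_{\rm F})$.

\smallskip
\textbf{Step 1. Model update:} If $k>k_0$, perform up to $\lceil16\ln(12E)\rceil$ trials at $\bar x^{k-1}$. As soon as one of them returns a function $\ell$, set $g\gets\max\{g,\ell\}$ and go to Step 2.

\smallskip
\textbf{Step 2. Center:} Compute the approximate center $\tilde b$ of $(u,g)$ from $n+1$ volume estimates, with $\chi=1/(12(n+1)E)$.

\smallskip
\textbf{Step 3. Candidate:} Evaluate $\bar x^k=\tilde b/(1+2\eta)$ and end the search.
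\end{minipage}}
\bigskip

If Step~1 or Step~2 meets a dominating point, or if a candidate is infeasible, the strategy is abandoned and all later searches are empty. The next proof shows that this is unlikely.

\begin{theorem}\label{th:upper}
For a suitable $\kappa$, depending only on $n$, $L$ and $\eps$, opportunistic ADS-PB with Algorithm~1 has the following property. On every problem satisfying Assumption~\ref{asm}, and for any choice of poll directions,
\[
 k_\eps\ \le\ 49\sqrt n\,\ln(4/\eps)+3
\]
with probability at least $\frac34$. The number of evaluations in each search step is polynomial in $n$, $L$, $1/\eps$ and $\log m$.
\end{theorem}

\begin{proof}
Consider the iterations $k$ such that $k_0\le k<k_0+E$ and $k<k_\eps$. Three types of failure can occur in them: a volume estimate is inaccurate, all the trials of Step~1 fail, or Step~1 or Step~2 evaluates a point of $\Sigma_\kappa$.

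Suppose that no failure has occurred so far. By Lemmas~\ref{lem:probe} and~\ref{lem:cut}, the points evaluated in Steps~1 and~2 satisfy $\varphi_u>0$. They lie outside $\Sigma_\kappa$, so by Lemma~\ref{lem:start} none of them is dominating, and the search reaches Step~3. The center $b$ belongs to $K(u)$, so $c(\tilde b)\le2\eta$. By~\eqref{eq:pull}, the candidate $\bar x^k$ is feasible, and
\[
 \|\bar x^k-b\|\le2\eta\|\bar x^k\|+\eta/L\le3\eta .
\]
Whatever the poll does, $f(x^{k+1}_{\rm F})\le\min\{f(x^k_{\rm F}),f(\bar x^k)\}$. If $k+1<k_\eps$, then the last claim of Lemma~\ref{lem:cut} applies to the trials of iteration $k+1$. If one of them succeeds, Lemma~\ref{lem:step} shows that the potential of the pair used in Step~2 has been multiplied by at most $e^{-\sqrt n}$.

Suppose now that no failure occurs at all and that $k_\eps\ge k_0+E$. The potential then decreases in this way $E-1$ times, and Lemma~\ref{lem:range} gives
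\[
 e^{-(E-1)\sqrt n}\ \ge\ (\eps/4)^{49n},
\]
which contradicts the definition of $E$. In the absence of failures, $k_\eps\le k_0+E-1\le E+1$, which is the stated bound.

By the choice of $\chi$, the first failure is of the first type with probability at most $\frac1{12}$. By the choice of the number of trials, the same is true of the second type. For the third type, \eqref{eq:pull} gives $\Sigma_\kappa\subseteq(1+\kappa)\Omega\setminus\Omega$. Since $\Omega\subseteq(1+\kappa)\Omega$ and $\vol\Omega\le2^n$,
\[
 \vol\Sigma_\kappa\ \le\ \big((1+\kappa)^n-1\big)\vol\Omega\ \le\ 4^n\kappa .
\]
The points evaluated by a trial belong to $z+\Lambda$, where $\Lambda$ is a fixed set of polynomial size, and $z$ is uniform on a cube of volume $(2\nu)^n$ conditionally on the past. The points evaluated by a volume estimate belong to $\omega+\Lambda'$. Here, $\Lambda'$ is the set of all sums of a probe offset $j\sigma e_1$ and of a rational vector whose encoding length is within the running time bound of Theorem~\ref{th:dfk}. This set does not depend on $\omega$, and $\log|\Lambda'|$ is polynomial in $n$, $L$ and $1/\eps$. A trial therefore meets $\Sigma_\kappa$ with probability at most $|\Lambda|(2\nu)^{-n}4^n\kappa$, and a volume estimate with probability at most $|\Lambda'|4^n\kappa$.

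The sets $\Lambda$ and $\Lambda'$, and the bounds on the numbers of trials and estimates, do not depend on $\kappa$. A value of $\kappa$ with $\log(1/\kappa)$ polynomial in $n$, $L$ and $1/\eps$ thus reduces the probability of the third type of failure to $\frac1{12}$. The total probability of a failure is at most $\frac14$.

With this value of $\kappa$, the bound of Lemma~\ref{lem:start} is polynomial. Each later search consists of polynomially many probes and finite differences, and a probe uses $O(L/\eta)$ evaluations.
\end{proof}

For $n\ge8$ and $L\ge2n^{3/2}$, Theorems~\ref{th:lower} and~\ref{th:upper} match up to an absolute constant. The least number of iterations that an opportunistic instance can guarantee with probability $\frac34$ is $\Theta(\sqrt n\log(1/\eps))$.

\section{Progressive barrier versus extreme barrier}\label{sec:barriers}

The solution of Problem~\eqref{eq:hard} lies in the interior of $\Omega$. The last result shows that this is necessary to obtain a lower bound for ADS-PB, but not for ADS.

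\begin{theorem}\label{th:boundary}
Consider the problems that satisfy Assumption~\ref{asm} and have a solution $x^\star$ with $c(x^\star)=0$.
\begin{enumerate}
\item[(i)] There is a deterministic opportunistic instance of ADS-PB, with a number of evaluations exponential in $n$, for which $k_\eps\le3$ on all these problems.
\item[(ii)] Let $n\ge8$ and $L\ge n$. For every instance of ADS with batch size $Q$, there is one of these problems on which~\eqref{eq:lower} holds with probability at least $\frac13$.
\end{enumerate}
\end{theorem}

\begin{proof}
For~(i), redefine $\eta=\eps/(6L^2)$ and apply Lemma~\ref{lem:start} with $\kappa=\eta/2$. Let $Y\subset\B$ be a finite set such that every point of $\B$ is within distance $\eta/(2L)$ of $Y$. At iteration $k_0$, probe $\varphi=c$ at every point of $Y$. All the points evaluated by these probes satisfy $c>\kappa$, so none of them is dominating. Among them, select a point $y$ that minimizes $f+Lc$, and evaluate $\bar x=y/(1+c(y))$. By~\eqref{eq:pull}, $\bar x$ is feasible. Moreover, $\|\bar x-y\|=c(y)\|\bar x\|\le c(y)$, so $f(\bar x)\le f(y)+Lc(y)$.

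Since $c(0)\le-1$ and $c(x^\star)=0$, convexity gives $c((1+2\eta)x^\star)\ge2\eta$. A point $y'\in Y$ closest to $(1+2\eta)x^\star$ thus satisfies $c(y')>\eta$, and has been evaluated. As $\|y'-x^\star\|\le3\eta$,
\[
 f(\bar x)\ \le\ f(y')+Lc(y')\ \le\ f^\star+3L\eta+3L^2\eta\ \le\ f^\star+\eps .
\]
Hence $k_\eps\le k_0+1\le3$.

For~(ii), take $N=n$ and $f=-d$, with the two constraints of~\eqref{eq:hard}. By Lemma~\ref{lem:depth}(i), Assumption~\ref{asm} holds, $f^\star=-s^\star$, and $c_1$ vanishes at a solution. Under the extreme barrier, $f$ is observed only on $\Omega$, which is contained in $H$ and does not depend on the indices. Lemma~\ref{lem:records} therefore applies to the feasible points of the batches. Each iteration contains at most two records, and the conclusion follows as in the proof of Theorem~\ref{th:lower}.
\end{proof}

On the particular family used in~(ii), ADS-PB does not need an exhaustive search. Given $i_1,\dots,i_{t-1}$, consider the point whose coordinate $i$ is the value that $a_i(s_t)$ would take if $i_t\ne i$, and whose other coordinates equal one. Its depth is $s_t$ if $i_t\ne i$, and is smaller otherwise. This point satisfies $c\ge n-2>1$, so it is not dominating once Lemma~\ref{lem:start} has been applied with $\kappa=1$. A single search step thus identifies all the indices, and hence the solution, with $nT=O(n^{3/2}\log(1/\eps))$ evaluations.

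\section{Discussion}\label{sec:discussion}

This work identifies the order of the best iteration bound that a search strategy can give to opportunistic ADS-PB under Assumption~\ref{asm}. The bound is attained with simple decrease, by a search that relies on both the absence of a mesh and the availability of values at infeasible points. The lower bound uses only the interruption of the search and of the poll, so it also applies to mesh-based variants.

The optimality established here concerns iterations, and not evaluations. Algorithm~1 assumes exact function values and a known Lipschitz constant, and its searches are far too costly for practical use. The constants in the two bounds are also far apart.

Several questions remain open. The upper bound starts from a strictly feasible point, and an infeasible start would require counting the improvements of the infeasible incumbent as well. Another question is whether a deterministic search with polynomially many evaluations can attain the order $\sqrt n\log(1/\eps)$. Finally, it would be of interest to know whether a single instance can be nearly optimal in both iterations and evaluations.

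\begin{thebibliography}{99}\small

\bibitem{ads} C.~Audet, T.~Denorme, Y.~Diouane, S.~Le~Digabel, and C.~Tribes. Adaptive direct search for blackbox optimization. arXiv:2507.23054, 2025.

\bibitem{adspb} C.~Audet, T.~Denorme, Y.~Diouane, S.~Le~Digabel, and C.~Tribes. Adaptive direct search algorithms with relaxable and quantifiable constraints. arXiv:2607.05183, 2026.

\bibitem{pb} C.~Audet and J.E. Dennis, Jr. A progressive barrier for derivative-free nonlinear programming. \emph{SIAM Journal on Optimization}, 20(1):445--472, 2009.

\bibitem{nm} C.~Audet and C.~Tribes. Mesh-based Nelder--Mead algorithm for inequality constrained optimization. \emph{Computational Optimization and Applications}, 71(2):331--352, 2018.

\bibitem{bv} D.~Bertsimas and S.~Vempala. Solving convex programs by random walks. \emph{Journal of the ACM}, 51(4):540--556, 2004.

\bibitem{bjlls} S.~Bubeck, Q.~Jiang, Y.T. Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. In \emph{Advances in Neural Information Processing Systems 32}, 2019.

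\bibitem{dv} M.~Dodangeh and L.N. Vicente. Worst case complexity of direct search under convexity. \emph{Mathematical Programming}, 155:307--332, 2016.

\bibitem{dfk} M.~Dyer, A.~Frieze, and R.~Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{Journal of the ACM}, 38(1):1--17, 1991.

\bibitem{kv} A.T. Kalai and S.~Vempala. Simulated annealing for convex optimization. \emph{Mathematics of Operations Research}, 31(2):253--266, 2006.

\bibitem{kerger} P.~Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

\bibitem{lsv} Y.T. Lee, A.~Sidford, and S.S. Vempala. Efficient convex optimization with membership oracles. In \emph{Conference on Learning Theory}, 2018.

\bibitem{nem} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{Journal of Complexity}, 10(4):451--463, 1994.

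\bibitem{ny} A.S. Nemirovsky and D.B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{pas} N.R. Patel, R.L. Smith, and Z.B. Zabinsky. Pure adaptive search in Monte Carlo optimization. \emph{Mathematical Programming}, 43:317--328, 1989.

\bibitem{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34:335--343, 1973.

\bibitem{renegar} J.~Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. \emph{Mathematical Programming}, 40:59--93, 1988.

\bibitem{vicente} L.N. Vicente. Worst case complexity of direct search. \emph{EURO Journal on Computational Optimization}, 1:143--153, 2013.

\bibitem{zzql} H.~Zhang, C.~Zhang, Z.~Qi, and Z.~Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

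\end{thebibliography}

\end{document}
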